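\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rot}{Rot}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{String-Averaging Methods for Best Approximation with Strings of Infinite Length: The Reliable Orders and Two-Sided Products of Projections}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Nisenbaum combined string-averaging with Halpern's iteration in order to project a point onto the nonempty common fixed point set of countably many firmly nonexpansive operators in a Hilbert space. Their strings are finite, and they asked about strings of infinite length. We show that the answer is governed by the linear order in which a string applies its operators. We study a static method, which uses weak limits of finite substrings, and a truncated method, which uses growing finite substrings. For each method, and in every dimension at least two, we determine exactly which countable orders guarantee strong convergence to the best approximation for all such families and all steering sequences. Each answer is a list of at most four forbidden suborders. In particular, one-sided infinite strings always work, however fast their truncations grow.

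In a separable infinite-dimensional space, two-sided strings fail because they can produce any nonexpansive operator. We prove that every nonexpansive operator $T$ on such a space has a representation
\[
Tx=\lim_{n\to\infty}P_{C_n}P_{C_{n-1}}\cdots P_{C_{-n}}x,
\]
with one fixed sequence of half-spaces and with norm convergence at every point. If $T$ has a fixed point, the half-spaces can be chosen to intersect in that point alone.

\medskip
\noindent\textbf{Keywords}: String-averaging; best approximation; infinite products; firmly nonexpansive operators; Halpern iteration; linear orders; half-space projections.
\end{abstract}

\section{Introduction}

Let $F$ be the common fixed point set of a family $(T_i)_{i\in I}$ of operators in a Hilbert space. The \emph{best approximation problem} (BAP) asks for the point $P_F(u)$ of $F$ nearest to a prescribed anchor $u$. A string-averaging method composes the operators along several lists of indices, the strings, and takes a weighted mean of the results. Censor and Nisenbaum \cite{CN} proved that Halpern's iteration, driven by such a mean, solves the BAP for countably many firmly nonexpansive operators. They admit infinitely many strings, each of them finite. In \cite[Section 8]{CN} they leave open the case of strings of infinite length. This case includes the fully sequential method for an infinite family.

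Two features separate it from the finite case. First, an infinite composition need not converge, so one has to select a limit or to truncate. Second, infinitely many operators can be lined up in many essentially different ways. Listing the operators in the order of their application, a string may look like
\[
T_1,T_2,T_3,\ldots\qquad\text{or}\qquad\ldots,T_3,T_2,T_1\qquad\text{or}\qquad\ldots,T_{-1},T_0,T_1,\ldots
\]
These strings have the order types $\omega$, $\omega^*$ and $\omega^*+\omega$, where the plus sign denotes concatenation. We allow every countable linear order.

\subsection{Contribution and structure of the paper}

Our \emph{static} method fixes, for each string, any weak cluster point of the compositions along its finite substrings. Our \emph{truncated} method uses larger and larger finite substrings, so it can be run with finitely many operator evaluations per iteration. We call an order \emph{reliable} for a method if strings of that order solve the BAP for every countable family of firmly nonexpansive operators with $F\neq\emptyset$, whatever steering sequence, limits or truncations are chosen.

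The first main result, Theorem \ref{thm:class}, says that an order is reliable if and only if it contains none of the suborders in the relevant entry of the following table.

\begin{center}
\begin{tabular}{l|c|c}
Method & $2\le\dim H<\infty$ & $\dim H=\infty$\\ \hline
static, with unconditionally & $\omega^*+\omega^*$ & $\omega^*+\omega^*$\\
convergent strings & & \\ \hline
static & $\omega^*+\omega^*$ & $\omega^*+\omega^*$,\quad $\omega^*+\omega$\\ \hline
truncated & $\omega^*+\omega^*$ & $\omega^*+\omega^*$,\quad $\omega^*+\omega$,\\
 & & $\omega+1+\omega^*$,\quad $\omega^2$
\end{tabular}
\end{center}

The convergence theorems behind the table permit averaging over countably many strings of different orders. They need no regularity of the family and no relation between the lengths of the truncations and the steering parameters.

The second main result, Theorem \ref{thm:rep}, explains the entry $\omega^*+\omega$. On a separable infinite-dimensional Hilbert space, \emph{every nonexpansive operator is a two-sided infinite product of projections onto half-spaces}. The symmetric partial products converge in norm at every point, with no passage to a subsequence and no enlargement of the space. Since such a product is always nonexpansive, this characterizes the nonexpansive operators. For example, both $\Id$ and $-\Id$ are products of projections onto half-spaces whose only common point is $0$.

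Sections \ref{sec:prev} and \ref{sec:prelim} review related work and background. Infinite strings are defined in Section \ref{sec:general}, and Section \ref{sec:conv} contains the two algorithms and their convergence proofs. The representation theorem occupies Section \ref{sec:rep}. Section \ref{sec:sharp} supplies the remaining counterexamples and completes the classification.

\section{Previous related works}\label{sec:prev}

The anchored iteration is due to Halpern \cite{Halpern}, and the parameter conditions used here to Wittmann \cite{Wittmann}. Bauschke \cite{Bauschke} treated finitely many operators cyclically, and Combettes \cite{Combettes} treated countably many in parallel. String-averaging originates in \cite{CEH}. Its versions for infinite families in \cite{KPH,BarshadCensor} concern feasibility. The closest convergence result to ours is \cite[Theorem 7.5]{CN}, which is contained in Theorem \ref{thm:static}. It rests on the fact that a finite composition of firmly nonexpansive operators with a common fixed point fixes only their common fixed points; see Bruck and Reich \cite{BruckReich}.

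The $W$-mappings of Shimoji and Takahashi \cite{Shimoji} are infinitely nested expressions, but they mix the original input back in at every level, which a string does not do. Aoyama and Kimura \cite{AK} study Halpern's iteration for strongly nonexpansive sequences of operators. Compositions of unbounded length need not form such a sequence. Our proof for the truncated method borrows the use of averages from Shioji and Takahashi \cite{Shioji} and ends with a last-index argument in the spirit of Maing\'e \cite{Mainge}.

Many small projections can turn a vector with almost no loss of norm. This classical device appears, for example, in the divergent products of Kopeck\'a and Paszkiewicz \cite{KP}. Oikhberg \cite{Oikhberg} studied which linear operators are finite products of orthogonal projections. For nonlinear maps, Goujon \cite{Goujon} and Murari, Furuya and Sch\"onlieb \cite{MFS} recently proved that networks of simple nonexpansive layers, of unrestricted width and depth, approximate all nonexpansive maps between Euclidean spaces on compact sets.

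Our auxiliary Lemma \ref{lem:finite} is a statement of the same kind. Its proof interpolates squared distances, as in Alexander's continuous motion \cite{Alexander}. A density theorem gives a new composition for each tolerance. In an infinite product, however, no factor can be withdrawn, and additional nonexpansive factors cannot restore a distance that has been lost. The main step towards Theorem \ref{thm:rep} overcomes this by moving the input gradually out of reach of the old factors. It resembles Berg's gradual exchange technique for linear operators \cite{Berg}.

\section{Preliminaries}\label{sec:prelim}

Let $H$ be a real Hilbert space and let $D\subseteq H$ be nonempty, closed and convex. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. All half-spaces are closed, and ``countable'' includes ``finite''.

An operator $T:D\to D$ is \emph{nonexpansive} (NE) if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in D$. It is \emph{firmly nonexpansive} (FNE) if $\|Tx-Ty\|^2\le\ip{x-y}{Tx-Ty}$ for all $x,y\in D$. We use the following facts from \cite[Chapter 4]{BC}. Metric projections are FNE. If $T$ is FNE, then $T$ and $\Id-T$ are NE, and
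\begin{equation}\label{eq:fne}
\|Tx-x\|^2\le\|x-q\|^2-\|Tx-q\|^2\qquad(x\in D,\ q\in\Fix T).
\end{equation}
If $T$ is NE, then $\Fix T$ is closed and convex, and the \emph{demiclosedness principle} holds: $y_n\rightharpoonup y$ and $Ty_n-y_n\to0$ imply $Ty=y$.

\begin{defn}
A \emph{steering sequence} is a sequence $(\lambda_k)_{k\ge0}$ in $[0,1]$ with
\[
\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad\sum_k|\lambda_{k+1}-\lambda_k|<\infty.
\]
\end{defn}

\begin{thm}[{\cite{Wittmann}, \cite[Theorem 30.1]{BC}}]\label{thm:halpern}
If $S:D\to D$ is NE, $\Fix S\ne\emptyset$, $u,x^0\in D$ and $(\lambda_k)$ is a steering sequence, then the iterates $x^{k+1}=\lambda_ku+(1-\lambda_k)Sx^k$ converge strongly to $P_{\Fix S}(u)$.
\end{thm}

The elements of a linear order $L$ are called \emph{positions}. The \emph{past} of $j\in L$ is $\{l:l<j\}$ and its \emph{future} is $\{l:l>j\}$. We denote the order of the natural numbers by $\omega$, its reverse by $\omega^*$, and the concatenation $\omega+\omega+\cdots$ by $\omega^2$. We say that $L$ \emph{contains} $L'$ if some subset of $L$ is order-isomorphic to $L'$.

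\begin{lem}\label{lem:order}
Let $L$ be a linear order.

(i) If $L$ does not contain $\omega^*+\omega^*$, then each position has a well-ordered past or a well-ordered future.

(ii) If, in addition, $L$ does not contain $\omega^*+\omega$, then each position has a well-ordered past or a finite future. Consequently, $L$ has type $\alpha$ or $\alpha+\omega^*$ for an ordinal $\alpha$.

(iii) If, in addition, $L$ contains neither $\omega+1+\omega^*$ nor $\omega^2$, then $L$ has type $\alpha<\omega^2$, or type $\alpha+\omega^*$ with $\alpha\le\omega$.
\end{lem}

\begin{proof}
An order that is not well-ordered contains $\omega^*$, which gives (i). An infinite order contains $\omega$ or $\omega^*$, which gives the first part of (ii). The positions with a well-ordered past form a well-ordered initial segment. The remaining positions have finite futures, so they form a finite set or a copy of $\omega^*$. This completes (ii). For (iii), note that an ordinal $\alpha\ge\omega^2$ contains $\omega^2$, and that $\alpha+\omega^*$ contains $\omega+1+\omega^*$ if $\alpha>\omega$.
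\end{proof}

\section{Strings of infinite length: General}\label{sec:general}

In this section and the next, $(T_i)_{i\in I}$ is a countable family of FNEs from $D$ to $D$ with $F:=\bigcap_{i\in I}\Fix T_i\ne\emptyset$.

\begin{defn}
A \emph{string} is a map $t:L_t\to I$, where $L_t$ is a nonempty countable linear order. For a finite set $A=\{j_1<\dots<j_n\}\subseteq L_t$, the corresponding \emph{truncation} is
\[
T[t,A]:=T_{t(j_n)}\cdots T_{t(j_1)},\qquad T[t,\emptyset]:=\Id.
\]
An \emph{exhaustion} of $t$ is a sequence $A_0\subseteq A_1\subseteq\cdots$ of finite sets with union $L_t$. We let $\mathcal M_\infty$ consist of the pairs $(\Omega,w)$ in which $\Omega$ is a countable set of strings, every $i\in I$ occurs in some $t\in\Omega$, and the weights $w(t)>0$ sum to $1$.
\end{defn}

\begin{defn}
Direct the finite subsets of $L_t$ by inclusion. A \emph{string operator} of $t$ is a cluster point of the net $(T[t,A])_A$ in the topology of pointwise weak convergence. The string \emph{converges unconditionally} if this whole net converges in that topology.
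\end{defn}

For $q\in F$, all the points $T[t,A]x$ lie in the weakly compact set $\{y\in D:\|y-q\|\le\|x-q\|\}$. By Tychonoff's theorem, every string therefore has a string operator. Each string operator maps $D$ to $D$, fixes every point of $F$, and is NE by the weak lower semicontinuity of the norm. A pointwise weak or strong limit along an exhaustion is a string operator.

By a \emph{step} we mean the displacement caused by one operator during the evaluation of $T[t,A]x$. Summing \eqref{eq:fne} shows that the squared lengths of all steps add up to at most
\begin{equation}\label{eq:loss}
\|x-q\|^2-\|T[t,A]x-q\|^2\qquad(q\in F).
\end{equation}
Call a net $(A_\nu,x_\nu)$ \emph{lossless} if every position eventually belongs to $A_\nu$ and if, for some $q\in F$, the quantity \eqref{eq:loss} tends to zero along the net. For an interval $J$ of $L_t$, let $J^-$ be the set of positions preceding all of $J$. The points
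\[
y_\nu:=T[t,A_\nu\cap J^-]x_\nu\qquad\text{and}\qquad y'_\nu:=T[t,A_\nu\cap J]y_\nu
\]
are said to \emph{enter} and to \emph{leave} $J$, respectively.

\begin{lem}\label{lem:prop}
The following hold along a lossless net.

(i) If $J$ is finite, then $y'_\nu-y_\nu\to0$, and $T_{t(j)}y_\nu-y_\nu\to0$ for all $j\in J$.

(ii) If $J$ is well-ordered and $y_\nu\to y$ strongly, then $T_{t(j)}y=y$ for all $j\in J$, and $y'_\nu\to y$.
\end{lem}

\begin{proof}
In (i) there are boundedly many steps inside $J$ and each tends to zero. Thus every intermediate point is $y_\nu+o(1)$, and the claims follow because $\Id-T_{t(j)}$ is NE.

For (ii), suppose that $j$ is the least position of $J$ with $T_{t(j)}y\ne y$. The earlier operators in $J$ fix $y$, so the point entering $\{j\}$ is within $\|y_\nu-y\|$ of $y$. The step at $j$ tends to zero, which forces $T_{t(j)}y=y$, a contradiction. Hence all operators in $J$ fix $y$, and $\|y'_\nu-y\|\le\|y_\nu-y\|$.
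\end{proof}

\section{String-averaging methods with strings of infinite length: Convergence}\label{sec:conv}

\subsection{The static string-averaging method}

We begin with the direct analogue of \cite[Algorithm 8]{CN}.

\medskip
\noindent\textbf{Algorithm 1. The static algorithm with infinite strings.}\\
\textbf{Initialization:} Take $u,x^0\in D$, a steering sequence $(\lambda_k)$, a pair $(\Omega,w)\in\mathcal M_\infty$, and a string operator $S_t$ for each $t\in\Omega$.\\
\textbf{Iterative step:} Set
\[
x^{k+1}=\lambda_ku+(1-\lambda_k)\sum_{t\in\Omega}w(t)S_tx^k.
\]

\begin{thm}\label{thm:static}
Suppose that every $i\in I$ occurs in some $t\in\Omega$ at a position with at least one of the following properties:

(a) its past is well-ordered;

(b) its future is finite;

(c) its future is well-ordered, and either $\dim H<\infty$ or $t$ converges unconditionally.

\noindent Then the iterates of Algorithm 1 converge strongly to $P_F(u)$. If $I$ is finite, or if $D$ lies in the closed affine hull of $F$, the same conclusion holds for every $(\Omega,w)\in\mathcal M_\infty$.
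\end{thm}

\begin{proof}
The series $S:=\sum_tw(t)S_t$ converges absolutely at each point and defines an NE from $D$ to $D$ that fixes $F$ pointwise. By Theorem \ref{thm:halpern}, it suffices to show that $Sx=x$ implies $x\in F$. For such an $x$ and for $q\in F$,
\[
\sum_tw(t)\|S_tx-x\|^2=\sum_tw(t)\|S_tx-q\|^2-\|x-q\|^2\le0,
\]
so $S_tx=x$ for every $t$. Fix $t$, and take a subnet $(A_\nu)$ defining $S_t$. The points $z_\nu:=T[t,A_\nu]x$ converge weakly to $x$ and satisfy $\|z_\nu-q\|\le\|x-q\|$. Hence $z_\nu\to x$ strongly, and $(A_\nu,x)$ is lossless. Let $i=t(j)$. We show in each case that $T_ix=x$.

In case (a), apply Lemma \ref{lem:prop}(ii) to the interval $\{l:l\le j\}$. For the other cases let $J:=\{l:l\ge j\}$, and let $y_\nu$ be the point entering $J$. In case (b), Lemma \ref{lem:prop}(i) gives $y_\nu\to x$ and $T_ix=x$. In case (c) with $\dim H<\infty$, pass to a subnet with $y_\nu\to y$. Lemma \ref{lem:prop}(ii) gives $T_iy=y$ and $z_\nu\to y$, so $y=x$.

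Now consider (c) with an unconditionally convergent $t$. For finite $B\subseteq J^-$, put $y_B:=T[t,B]x$. The whole net $T[t,A]x$ converges strongly to $x$. Hence, for each $\eps>0$, there is a finite $E_\eps\subseteq J$ with the following property. For all sufficiently large $B$ and all finite $E$ with $E_\eps\subseteq E\subseteq J$, we have $\|T[t,E]y_B-x\|\le\eps$, and each step in $T[t,E]y_B$ has length at most $\eps$. We claim that
\begin{equation}\label{eq:asfix}
\lim_B\|T_{t(l)}y_B-y_B\|=0\qquad(l\in J).
\end{equation}
Otherwise let $l$ be the least exception, and take $E=E_\eps\cup\{l\}$. The finitely many positions of $E$ before $l$ satisfy \eqref{eq:asfix}, so the point entering $\{l\}$ is $y_B+o(1)$. Thus $\limsup_B\|T_{t(l)}y_B-y_B\|\le\eps$ for every $\eps$, a contradiction. By \eqref{eq:asfix}, $T[t,E_\eps]y_B-y_B\to0$, whence $\limsup_B\|y_B-x\|\le\eps$. Therefore $y_B\to x$, and \eqref{eq:asfix} with $l=j$ gives $T_ix=x$.

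Next let $I$ be finite, and suppose that some operator in $t$ moves $x$. For large $\nu$, the first such operator in $T[t,A_\nu]$ is applied to $x$ itself. Its step has length at least $\min\{\|T_ix-x\|:T_ix\ne x\}>0$, contrary to losslessness.

Finally, let $x$ lie in the closed affine hull of $F$. For every $q\in F$ we have $\|z_\nu-q\|\le\|y_\nu-q\|\le\|x-q\|$. The functions $q\mapsto\|y_\nu-q\|^2-\|x-q\|^2$ therefore tend to zero on $F$. They are affine with uniformly bounded gradients, so they also tend to zero at $q=x$. Thus $y_\nu\to x$, and $T_ix=x$ by Lemma \ref{lem:prop}(i) applied to $\{j\}$.
\end{proof}

\subsection{The truncated string-averaging method}

The next algorithm does not use limits of compositions. If, for each $k$, only finitely many of the sets $A_{t,k}$ are nonempty, each iteration needs only finitely many evaluations.

\medskip
\noindent\textbf{Algorithm 2. The truncated algorithm with infinite strings.}\\
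\textbf{Initialization:} Take $u,x^0\in D$, a steering sequence $(\lambda_k)$, a pair $(\Omega,w)\in\mathcal M_\infty$, and an exhaustion $(A_{t,k})_{k\ge0}$ of each $t\in\Omega$.\\
\textbf{Iterative step:} Set
\[
x^{k+1}=\lambda_ku+(1-\lambda_k)\sum_{t\in\Omega}w(t)T[t,A_{t,k}]x^k.
\]

\begin{thm}\label{thm:trunc}
Suppose that every $i\in I$ occurs in some $t\in\Omega$ at a position for which at least one of the following holds:

(a) its past or its future is finite;

(b) $L_t$ is well-ordered, of type less than $\omega^2$;

(c) its past or its future is well-ordered, and $\dim H<\infty$.

\noindent Then the iterates of Algorithm 2 converge strongly to $P_F(u)$.
\end{thm}

\begin{proof}
Translate so that $P_F(u)=0$. Then $\ip uq\le0$ for $q\in F$, and all iterates and intermediate points have norm at most $R:=\max\{\|u\|,\|x^0\|\}$. Put
\[
z_t^k:=T[t,A_{t,k}]x^k,\quad z^k:=\sum_tw(t)z_t^k,\quad a_k:=\|x^k\|^2,\quad\beta_k:=\ip u{x^k},
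\]
and
\begin{equation}\label{eq:dk}
d_k:=a_k-\|z^k\|^2=\sum_tw(t)\Bigl[\bigl(\|x^k\|^2-\|z^k_t\|^2\bigr)+\|z_t^k-z^k\|^2\Bigr]\ge0.
\end{equation}
The inequality $\|y+v\|^2\le\|y\|^2+2\ip v{y+v}$ yields
\begin{equation}\label{eq:rec}
a_{k+1}\le(1-\lambda_k)(a_k-d_k)+2\lambda_k\beta_{k+1}.
\end{equation}

\emph{Step 1. For every $\eps>0$ there are $N\ge1$ and $\delta>0$ such that, for all large $k$,}
\begin{equation}\label{eq:window}
\sum_{s=0}^Nd_{k+s}\le\delta\quad\Longrightarrow\quad\frac1N\sum_{s=1}^N\beta_{k+s}\le\eps.
\end{equation}
Suppose that this fails for some $\eps$, and fix $N$. Along some sequence of integers $k\to\infty$, the sum on the left tends to zero while the mean on the right exceeds $\eps$. We may assume that $x^{k+s}\rightharpoonup v_s$ for $1\le s\le N+1$. The mean $\bar v_N:=(v_1+\dots+v_N)/N$ satisfies $\ip u{\bar v_N}\ge\eps$. By \eqref{eq:dk}, for each $t$ and $0\le s\le N$, the sequence $(A_{t,k+s},x^{k+s})$ is lossless, and
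\begin{equation}\label{eq:link}
z_t^{k+s}-x^{k+s+1}\to0.
\end{equation}
Fix $i\in I$ and an occurrence of $i$ as in the hypothesis. We show that
\begin{equation}\label{eq:dist}
\dist(\bar v_N,\Fix T_i)^2\le c_i/N,
\end{equation}
with $c_i$ independent of $N$. Let $1\le s\le N$.

If the past is finite, Lemma \ref{lem:prop}(i) in iteration $k+s$ gives $T_ix^{k+s}-x^{k+s}\to0$. If the future is finite, the same follows from that lemma in iteration $k+s-1$ and from \eqref{eq:link}. In case (a), therefore, $v_s\in\Fix T_i$ by demiclosedness. In case (c), use the same two iterations, pass to a subsequence along which the entering points converge, and apply Lemma \ref{lem:prop}(ii). Again $v_s\in\Fix T_i$. In both cases \eqref{eq:dist} holds with $c_i=0$.

In case (b), $L_t$ is a concatenation of intervals $J_1,\dots,J_n$, each finite or of type $\omega$. In iteration $k+s$, let $y_l$ be the point entering $J_l$, and put $y_{n+1}:=z_t^{k+s}$. Along a further subsequence, $y_l\rightharpoonup b_l$ for every $l$. Here $b_1=v_s$, and $b_{n+1}=v_{s+1}$ by \eqref{eq:link}. Each position of $J_l$ has finitely many predecessors in $J_l$. Lemma \ref{lem:prop}(i) and demiclosedness show that \emph{all} operators in $J_l$ fix $b_l$. Consequently, $\|y_{l+1}-b_l\|\le\|y_l-b_l\|$. Expanding the squares and using $\|y_l\|^2-\|y_{l+1}\|^2\to0$, we get $\ip{b_{l+1}}{b_l}\ge\|b_l\|^2$, that is,
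\[
\|b_{l+1}-b_l\|^2\le\|b_{l+1}\|^2-\|b_l\|^2.
\]
Since $T_i$ fixes one of the $b_l$, the Cauchy--Schwarz inequality gives
\[
\dist(v_s,\Fix T_i)^2\le n\bigl(\|v_{s+1}\|^2-\|v_s\|^2\bigr).
\]
Summation over $s$ and convexity give \eqref{eq:dist} with $c_i=nR^2$.

Now let $N\to\infty$. By \eqref{eq:dist}, a weak cluster point $v$ of the bounded sequence $(\bar v_N)$ lies in $F$. But $\ip uv\ge\eps$, a contradiction.

\emph{Step 2. Convergence.} Fix $\eps$, and take $N$ and $\delta$ from Step 1. Since $|\beta_k|\le R^2$, for all large $k$ we have
\begin{equation}\label{eq:mean}
\bar\beta_k:=\frac1N\sum_{s=1}^N\beta_{k+s}\le\eps+\frac{R^2}{\delta}\sum_{s=0}^Nd_{k+s}.
\end{equation}
Put $\Lambda_m:=\sup_{k\ge m}\lambda_k$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n\ge m$. Summation by parts gives
\[
\Bigl|\sum_{k=m}^{n-1}\lambda_k(\beta_{k+1}-\bar\beta_k)\Bigr|\le NR^2\Bigl(2\Lambda_m+\sum_{k\ge m}|\lambda_{k+1}-\lambda_k|\Bigr)=o(1).
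\]
Moreover,
\[
\sum_{k=m}^{n-1}\lambda_k\sum_{s=0}^Nd_{k+s}\le(N+1)\Lambda_m\sum_{k=m}^{n-1}d_k+o(1).
\]
Sum \eqref{eq:rec} from $m$ to $n-1$, and insert these estimates and \eqref{eq:mean}. For large $m$, the negative terms $-(1-\lambda_k)d_k$ absorb the positive multiples of $d_k$. What remains is
\begin{equation}\label{eq:final}
a_n\le a_m+\sum_{k=m}^{n-1}\lambda_k(2\eps-a_k)+o(1).
\end{equation}
As $\sum\lambda_k=\infty$, this forces $a_m\le3\eps$ for infinitely many $m$. For large $n$, let $m$ be the last such index with $m\le n$. Then \eqref{eq:final} gives $a_n\le3\eps+2\eps\lambda_m+o(1)$, and $m\to\infty$ as $n\to\infty$. Thus $\limsup a_n\le3\eps$ for every $\eps>0$.
\end{proof}

\section{Strings of orthogonal projections: Representation of nonexpansive operators}\label{sec:rep}

In this section $H$ is separable and infinite-dimensional. A \emph{letter} is the projection onto a half-space containing $0$, and a \emph{word} is a finite composition of letters. A \emph{subword} is obtained by deleting letters. The projection onto a hyperplane through $0$ is a word of two letters.

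\subsection{Finite strings of half-space projections}

We first record two ways of turning a vector slowly.

\begin{lem}\label{lem:sweep}
Let $g,e$ be orthonormal, let $c\in H$, and put $\zeta(z):=\ip{z-c}g+\ii\ip{z-c}e$. Suppose that $\zeta(x)=r\exp(\ii\varphi)$, where $r>0$ and $0\le\varphi'\le\varphi<\pi$. Let $N\ge2$ and $h:=(\varphi-\varphi')/N$. The half-spaces
\[
\bigl\{z:\operatorname{Im}\bigl(\exp(-\ii(\varphi-lh))\,\zeta(z)\bigr)\le0\bigr\},\qquad l=1,\dots,N,
\]
contain every $z$ with $\zeta(z)\in[0,\infty)$. Projecting $x$ onto them in turn changes $\zeta(x)$ to $r(\cos h)^N\exp(\ii\varphi')$ and preserves the component orthogonal to $g$ and $e$.
\end{lem}

\begin{proof}
The inclusion holds because $\sin(\varphi-lh)\ge0$. Each projection lowers the argument of $\zeta$ by $h<\pi/2$ and multiplies its modulus by $\cos h$.
\end{proof}

Note that $(\cos h)^N\ge(\cos(\pi/N))^N\to1$. For unit vectors $a,b$ with $a\ne-b$, let $\Rot(a,b)$ be the rotation of $\spn\{a,b\}$ that takes $a$ to $b$, extended by the identity. It equals the reflection in $a^\perp$ followed by the reflection in $(a+b)^\perp$. If $\nu_1,\dots,\nu_N=b$ divide the shorter arc from $a$ to $b$ into $N$ equal parts, the same planar computation gives
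\begin{equation}\label{eq:rot}
P_{\nu_N^\perp}\cdots P_{\nu_1^\perp}\longrightarrow\Rot(a,b)\quad\text{in operator norm on }a^\perp.
\end{equation}

The next lemma performs a small rotation to any accuracy while keeping all subwords close to the identity.

\begin{lem}\label{lem:small}
Let $G$ be a finite-dimensional subspace and let $\eta>0$. There is $\delta>0$ with the following property. For every orthogonal operator $\Delta$ on $G$ with $\|\Delta-\Id\|\le\delta$ and every $\sigma>0$, there is a word $Q$ such that

(i) $Q$ maps $G$ linearly into $G$, and $\|Qx-\Delta x\|\le\sigma\|x\|$ for $x\in G$;

(ii) $\|\tilde Qx-x\|\le\eta\|x\|$ for every subword $\tilde Q$ of $Q$ and every $x\in G$.
\end{lem}

\begin{proof}
Take a unit vector $e\perp G$. For orthonormal $a,b\in G$ and $0\le r\le\pi/2$, put $a_r:=e\cos r+a\sin r$ and $b_r:=e\cos r+b\sin r$. The operator
\[
\Rot(b_r,e)\Rot(a_r,b_r)\Rot(e,a_r)
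\]
is a rotation of $\spn\{e,a,b\}$ that fixes $e$, and hence a rotation of $\spn\{a,b\}$. It depends analytically on $r$, equals $\Id$ for $r=0$, and sends $a$ to $b$ for $r=\pi/2$. It is therefore nonconstant on every interval $[0,r_0]$ with $r_0>0$. Traversing the spherical triangle $e,a_r,b_r$ backwards gives the inverse rotation. By continuity, every rotation of the plane through a sufficiently small angle arises from such a triangle with $r\le r_0$. The perimeter of the triangle is at most $4r_0$.

Choose $r_0$ with $4r_0\dim G\le\eta$. If $\delta$ is small, $\Delta$ is a product of at most $\dim G$ such plane rotations. Join their triangles into a closed spherical polygon based at $e$, of length at most $\eta$. Subdivide it finely, and let $Q$ be the product of the projections onto the hyperplanes normal to the subdivision points. All normals lie in $G+\mathbb Re$ and the last one is $e$, so \eqref{eq:rot} gives (i).

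When a subword acts on $x_0\in G$, each letter either does nothing or projects onto its boundary. Let $\nu_1,\dots,\nu_m$ be the points of the polygon that belong to the active letters, let $x_1,\dots,x_m$ be the successive results, and put $\nu_0:=e$. Since $x_l\perp\nu_l$,
\[
\|x_{l+1}-x_l\|=|\ip{x_l}{\nu_{l+1}-\nu_l}|\le\|x_0\|\,\|\nu_{l+1}-\nu_l\|.
\]
Summation gives (ii).
\end{proof}

\begin{lem}\label{lem:finite}
Let $a_0=b_0=0$, let $a_1,\dots,a_M,b_1,\dots,b_M\in H$, and let $\gamma>0$. If
\[
\|b_i-b_j\|^2\le\|a_i-a_j\|^2+\gamma^2\qquad(0\le i,j\le M),
\]
then some word $V$ satisfies $\|Va_i-b_i\|\le4\gamma$ for all $i$.
\end{lem}

\begin{proof}
We may assume $M\ge2$. Choose orthonormal $e_1,\dots,e_M$ orthogonal to the data, and put $e_0:=0$, $a_i':=a_i+2\gamma e_i$ and $b_i':=b_i+\gamma e_i$. Both new configurations are affinely independent, and $\|b_i'-b_j'\|\le\|a_i'-a_j'\|$. Call a configuration \emph{reachable} from another if words map the latter arbitrarily close to it. This relation is transitive because words are NE. It suffices to reach $(b_i')$ from $(a_i')$.

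For configurations $x_0=0,x_1,\dots,x_M$, the squared distances $\|x_i-x_j\|^2$ are linear coordinates for the Gram matrix of $x_1,\dots,x_M$. The segment between our two Gram matrices is a compact subset of the open cone of positive definite matrices. Hence the two matrices are joined, inside this cone, by a polygonal path each of whose edges decreases one squared distance and preserves the others.

Consider an edge that decreases $\|x_i-x_j\|$, where we label the pair so that $i\ne0$. The affine hull $Y$ of the remaining points has codimension two in $\spn\{x_1,\dots,x_M\}$. Choose $\zeta$ as in Lemma \ref{lem:sweep}, with $g$ and $e$ in this span, so that $\zeta=0$ on $Y$, $\zeta(x_j)>0$, and $\zeta(x_i)$ has argument $\varphi\in(0,\pi)$. Turning $x_i$ about $Y$ towards argument $0$ decreases $\|x_i-x_j\|$, preserves all other distances, and ends at a singular Gram matrix. The end of our edge is therefore attained at an argument $\varphi'\in(0,\varphi)$. By Lemma \ref{lem:sweep} the resulting configuration is reachable, since the half-spaces contain every $x_l$ with $l\ne i$, including $0$.

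In this way we reach a configuration with the Gram matrix of $(b_i')$. Pass from it to $(b_i')$ through a third copy whose span is orthogonal to the spans of both. For two orthogonal copies with corresponding orthonormal bases $(f_l)$ and $(f_l')$, apply \eqref{eq:rot} with $a=f_l'$ and $b=-f_l$, for $l=1,\dots,M$ in turn. This sends each $f_l$ to $f_l'$.
\end{proof}

\subsection{Exchanging one finite string for another}

In this subsection $T:H\to H$ is NE and $T0=0$. We first construct a word that imitates $T$ along a path of rescaled copies of a finite set. The scale rises from $0$ to $1$ and then returns to $0$.

\begin{lem}\label{lem:fade}
Let $K\subset H$ be finite and nonempty, let $E:=\spn(K\cup T(K))$, let $\eps>0$, and let $H'$ be a closed infinite-dimensional subspace. There are a finite-dimensional subspace $G_1\subset H'$, a continuous path of linear isometries $B_s:E\to G_1$, and a word $V$ with normals in $G_1$, such that
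\begin{equation}\label{eq:fade}
\|V(\sin s\,B_sx)-\sin s\,B_sTx\|\le\eps\qquad(x\in K,\ 0\le s\le\pi).
\end{equation}
\end{lem}

\begin{proof}
Let $R:=\max_{x\in K}\|x\|$ and $\gamma:=\eps/6$, and choose $N\ge1$ with $2\pi R^2/N\le\gamma^2$. Take linear isometries $J_0,\dots,J_N:E\to H'$ with mutually orthogonal ranges, and set
\[
\xi_l(s):=\bigl(\max\{0,1-|Ns/\pi-l|\}\bigr)^{1/2},\qquad B_s:=\sum_{l=0}^N\xi_l(s)J_l.
\]
Each $B_s$ is an isometry. The number $\kappa:=\sum_l\xi_l(s)\xi_l(s')$ lies in $[0,1]$, and it vanishes if $|s-s'|\ge2\pi/N$. For $y,y'\in E$,
\begin{equation}\label{eq:kappa}
\|B_sy-B_{s'}y'\|^2=\kappa\|y-y'\|^2+(1-\kappa)\bigl(\|y\|^2+\|y'\|^2\bigr).
\end{equation}
Write $r:=\sin s$ and $r':=\sin s'$, and apply the identity
\[
\|rx-r'x'\|^2=rr'\|x-x'\|^2+(r-r')\bigl(r\|x\|^2-r'\|x'\|^2\bigr)
\]
to $x,x'\in K$ and to $Tx,Tx'$. Since $0\le\|x\|^2-\|Tx\|^2\le R^2$ on $K$, we get
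\[
\|rTx-r'Tx'\|^2\le\|rx-r'x'\|^2+|s-s'|R^2.
\]
Together with \eqref{eq:kappa} and $\|Tx\|\le\|x\|$, this gives
\[
\|rB_sTx-r'B_{s'}Tx'\|^2\le\|rB_sx-r'B_{s'}x'\|^2+\gamma^2
\]
for all $s,s'$. The pairs $(rB_sx,rB_sTx)$ form a compact set containing $(0,0)$. Choose a finite subset that contains $(0,0)$ and approximates each pair to within $\gamma$ in both components. Apply Lemma \ref{lem:finite} to it in the space $H'$. The resulting word, extended to $H$ by using the same linear inequalities, satisfies \eqref{eq:fade} with error at most $6\gamma$. Let $G_1$ be spanned by its normals and the ranges of the $J_l$.
\end{proof}

A map $W:H\to H$ is \emph{supported} in a finite-dimensional subspace $G$ if $W(G)\subseteq G$ and $W(y+z)=Wy+z$ for $y\in G$ and $z\perp G$. This property persists when $G$ is enlarged and is preserved by composition. A letter is supported in the span of its normal.

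\begin{defn}
Let $K$ be finite and $\eps>0$. A \emph{$(K,\eps)$-model} of $T$ is an NE map $W$ with $W0=0$ for which there is a norm-continuous path of orthogonal operators $U_\theta$, with $U_0=\Id$, such that $W$ and all $U_\theta$ are supported in one finite-dimensional subspace and
\begin{equation}\label{eq:model}
\|W(\cos\theta\,U_\theta x)-\cos\theta\,U_\theta Tx\|\le\eps\qquad(x\in K,\ 0\le\theta\le\pi/2).
\end{equation}
\end{defn}

For $\theta=0$, condition \eqref{eq:model} says that $W$ approximates $T$ on $K$. The other values of $\theta$ allow us to phase $W$ out while a better word is phased in.

\begin{lem}\label{lem:exchange}
Let $W$ be a $(K,\eps)$-model, let $K'\supseteq K$ be finite and nonempty, and let $0<\eps'\le\eps$. There are words $X$ and $Y$ such that

(i) $YWX$ is a $(K',\eps')$-model;

(ii) $YWX$ is obtained from $W$ by attaching one letter at a time, on the left or on the right, so that every intermediate map is within $3\eps$ of $T$ on $K$;

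(iii) $\|Xx-x\|\ge\|x\|$ for all $x\in K'$.
\end{lem}

\begin{proof}
Let $E:=\spn(K'\cup T(K'))$, and let $G_0\supseteq E$ be a finite-dimensional subspace supporting $W$ and all $U_\theta$. Apply Lemma \ref{lem:fade} with $K'$, $\eps'/2$ and $H'=G_0^\perp$ to obtain $G_1$, $B_s$ and $V$. Put $G:=G_0\oplus G_1$ and $Z:=VW$. Then
\begin{equation}\label{eq:split}
Z(y_0+y_1)=Wy_0+Vy_1\qquad(y_0\in G_0,\ y_1\in G_1).
\end{equation}
Every letter of $V$ fixes $G_0$ pointwise. Attaching these letters to $W$ therefore changes no value on $K$.

A continuous path of linear isometries $E\to G$ that starts at the inclusion extends to a continuous path of orthogonal operators on $G$ that starts at $\Id$. This is the path lifting property of the orthogonal group over the Stiefel manifold. Let $O_\theta$ be such an extension of
\[
\cos\theta\,U_\theta|_E+\sin\theta\,B_\theta\qquad(0\le\theta\le\pi/2).
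\]
By \eqref{eq:fade}, \eqref{eq:model} and \eqref{eq:split},
\begin{equation}\label{eq:conj}
\|O_\theta^{-1}ZO_\theta x-Tx\|\le\eps+\eps'/2\qquad(x\in K).
\end{equation}
Write $O:=O_{\pi/2}$, so that $O|_E=B_{\pi/2}$. The path $O^{-1}B_{\pi/2+\theta}$ also starts at the inclusion. Extend it to orthogonal operators $U'_\theta$ supported in $G$, with $U'_0=\Id$. Since $Z=V$ on $G_1$, inequality \eqref{eq:fade} with $s=\pi/2+\theta$ gives
\begin{equation}\label{eq:new}
\|O^{-1}ZO(\cos\theta\,U'_\theta x)-\cos\theta\,U'_\theta Tx\|\le\eps'/2\qquad(x\in K').
\end{equation}

It remains to perform the conjugation by letters. Let $R\ge1$ bound the norms in $K'$, and take $\delta$ from Lemma \ref{lem:small} with $\eta:=\eps/(2R)$. Choose $0=\theta_0<\dots<\theta_N=\pi/2$ so that every $\Delta_j:=O_{\theta_{j-1}}^{-1}O_{\theta_j}$ is within $\delta$ of $\Id$. Then choose $\sigma>0$ with $2N\sigma R\le\eps'/2$ and $N\sigma\le\sqrt2-1$. Let $Q_j$ and $Q'_j$ be the words that the lemma supplies for $\Delta_j$ and $\Delta_j^{-1}$. The maps
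\[
Z_j:=Q'_j\cdots Q'_1\,Z\,Q_1\cdots Q_j\qquad(0\le j\le N)
\]
preserve $G$, and nonexpansivity gives
\begin{equation}\label{eq:Zj}
\|Z_jy-O_{\theta_j}^{-1}ZO_{\theta_j}y\|\le2N\sigma\|y\|\qquad(y\in G).
\end{equation}
Set $X:=Q_1\cdots Q_N$ and $Y:=Q'_N\cdots Q'_1V$. Then $YWX=Z_N$, and (i) follows from \eqref{eq:new} and \eqref{eq:Zj}.

A map occurring between $Z_j$ and $Z_{j+1}$ has the form $\tilde Q'Z_j\tilde Q$, with subwords $\tilde Q$ of $Q_{j+1}$ and $\tilde Q'$ of $Q'_{j+1}$. For $x\in K$,
\[
\|\tilde Q'Z_j\tilde Qx-Z_jx\|\le\|\tilde Qx-x\|+\|\tilde Q'Z_jx-Z_jx\|\le2\eta R=\eps.
\]
By \eqref{eq:conj} and \eqref{eq:Zj}, $\|Z_jx-Tx\|\le2\eps$. This proves (ii). Finally, for $x\in K'$ we have $Ox\in G_1$, so $Ox\perp x$ and $\|Xx-x\|\ge(\sqrt2-N\sigma)\|x\|\ge\|x\|$.
\end{proof}

\subsection{The representation theorem}

\begin{thm}\label{thm:rep}
Let $H$ be a separable infinite-dimensional real Hilbert space and let $T:H\to H$ be NE. There are half-spaces $(C_j)_{j\in\mathbb Z}$ such that
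\[
\lim_{n\to\infty}\|P_{C_n}P_{C_{n-1}}\cdots P_{C_{-n}}x-Tx\|=0\qquad\text{for every }x\in H.
\]
If $p\in\Fix T$ is given, they can be chosen so that $\bigcap_{j\in\mathbb Z}C_j=\{p\}$.
\end{thm}

\begin{proof}
If $p$ is given, translate so that $p=0$. Put $b:=T0$ and $\hat T:=T-b$. If $b\ne0$, let $C_0:=\{z:\ip zb\ge\|b\|^2\}$. If $b=0$, let $C_0$ be any half-space containing $0$. The map $W_*:=P_{C_0}-b$ is NE, fixes $0$, and is supported in the span of the normal of $C_0$. For any letter $P$, the map $PW_*P$ is thus a $(\{0\},1)$-model of $\hat T$.

Let $(z_m)_{m\ge1}$ be a dense sequence of nonzero vectors, and put $K_m:=\{0,z_1,\dots,z_m\}$. Apply Lemma \ref{lem:exchange} repeatedly, obtaining a $(K_m,2^{-m})$-model of $\hat T$ at stage $m$. Whenever a letter is attached on one side, also repeat the outermost letter on the other side. The repetition has no effect, since projections are idempotent. We obtain letters $P_j$, for $j\ne0$, such that the successive maps of the construction are
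\[
P_n\cdots P_1\,W_*\,P_{-1}\cdots P_{-n},\qquad n=1,2,\ldots
\]
By Lemma \ref{lem:exchange}(ii), this entire sequence converges to $\hat T$ at each $z_m$. All the maps are NE, so it converges everywhere.

For $j<0$, let $C_j$ be the half-space of $P_j$. For $j>0$, let $C_j$ be the half-space of $P_j$ translated by $b$. Since $P_{C+b}(y+b)=P_C(y)+b$,
\[
P_{C_n}\cdots P_{C_{-n}}x=b+P_n\cdots P_1W_*P_{-1}\cdots P_{-n}x\longrightarrow Tx.
\]

If $b=0$, then every $C_j$ contains $0$. Let $z$ be any common point. It is fixed by the word $X$ of stage $m$, so Lemma \ref{lem:exchange}(iii) gives $\|z_m\|\le\|Xz_m-z_m\|\le2\|z_m-z\|$ for every $m$. By density, $z=0$.
\end{proof}

Taking $T=P_C$, for a closed convex set $C$ containing $p$, we obtain a family with $F=\{p\}$ for which Algorithm 1 converges to $P_C(u)$ for every anchor $u$. The next corollary shows that the representation needs both infinite directions.

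\begin{cor}
Let $H$ be as in Theorem \ref{thm:rep}, and let $L$ be a nonempty countable linear order. The following are equivalent:

(i) every NE operator on $H$ that fixes $0$ is a string operator of a string of order $L$ whose operators are FNEs on $H$ fixing $0$;

(ii) $L$ contains $\omega^*+\omega$.
\end{cor}

\begin{proof}
If (ii) holds, place the projections of Theorem \ref{thm:rep} on a copy of $\omega^*+\omega$, and place $\Id$ elsewhere.

Conversely, represent $-\Id$ and delete all positions that carry $\Id$. Some positions remain. For each $x$, the defining subnet of truncations converges weakly to $-x$, with norms at most $\|x\|$. It therefore converges strongly and is lossless. By Lemma \ref{lem:prop}(i), a first remaining operator would fix every $x$, and a last one would fix every $-x$. Both are impossible. A nonempty order with neither a first nor a last position contains $\omega^*+\omega$.
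\end{proof}

\section{String-averaging methods with strings of infinite length: The reliable orders}\label{sec:sharp}

\subsection{An obstruction in the plane}

\begin{prop}\label{prop:plane}
On the quadrant $D:=\{r\exp(\ii\theta):r\ge0,\ 0\le\theta\le\pi/2\}\subset\mathbb C$ there are FNEs with $F=\{0\}$, and a string of type $\omega^*+\omega^*$ containing all of them, that converges unconditionally to the map $z\mapsto|z|$.
\end{prop}

\begin{proof}
For $n\ge1$ and $z=r\exp(\ii\theta)\in D$, put
\[
T_nz:=r\cos\delta\,\exp(\ii\psi),\qquad\delta:=\min\{1/n,\ \pi/2-\theta\},\qquad\psi:=\theta+\delta.
\]
If $z'$ has argument $\theta'\ge\theta$, then $\psi'\ge\psi$ and $\delta'\le\delta$. Using $z-T_nz=-\ii r\sin\delta\exp(\ii\psi)$, we compute
\[
\ip{(z-T_nz)-(z'-T_nz')}{T_nz-T_nz'}=rr'\sin(\psi'-\psi)\sin(\delta-\delta')\ge0.
\]
Thus $T_n$ is FNE, and its fixed points form the vertical edge of $D$. Let $T'_n$ be its conjugate by the reflection in the diagonal. The fixed points of $T'_n$ form the horizontal edge, so $F=\{0\}$. Consider the string
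\[
\ldots,T_3,T_2,T_1,\ \ldots,T'_3,T'_2,T'_1.
\]
Given $M$, choose $N$ with $\sum_{n=M}^N1/n\ge\pi/2$. Take any truncation containing $T_n$ and $T'_n$ for $M\le n\le N$. Its operators $T_n$ with $n\ge M$ bring $z$ to the vertical edge, where the remaining $T_n$ leave it. In the same way, the $T'_n$ bring it to the horizontal edge. The modulus is multiplied by a factor between $\prod_{n\ge M}\cos^2(1/n)$ and $1$, and this product tends to $1$ as $M\to\infty$.
\end{proof}

\subsection{Two obstructions to truncation}

By Theorem \ref{thm:static}, the following two orders cause no difficulty for the static method.

\begin{prop}\label{prop:trunc}
Let $\dim H=\infty$, let $L$ be $\omega+1+\omega^*$ or $\omega^2$, and let $\lambda_k:=1/(k+100)$. There are a string of order $L$ of projections onto half-spaces containing $0$, an exhaustion, and points $u,x^0$, for which the iterates of Algorithm 2 do not converge strongly.
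\end{prop}

\begin{proof}
Take orthonormal vectors $a,f,e_0,e_1,\ldots$, and put $\Pi:=\spn\{a,f\}$. Consider a point $x=v+re_k$ with $v\in\Pi$ and $r>0$. Lemma \ref{lem:sweep}, with $c=0$ and $e=e_k$, provides words for two moves. In each move, $r'>0$ and the loss of norm is as small as we wish.

\begin{itemize}
\item[(M1)] If $v'\in\Pi$ and $\|v'\|<\|x\|$, we can map $x$ to a point $v'+r'e_k$. The letters fix every $z\perp e_k$ with $\ip z{v'-v}\ge0$.
\item[(M2)] We can map $x$ to a point $v+r'e_{k+1}$. The letters fix every $z\perp e_k$ with $\ip z{e_{k+1}}\ge0$.
\end{itemize}

For (M2), take $g=e_{k+1}$ and $\varphi'=0$. For (M1), use the empty word if $v'=v$, and otherwise take $g=(v'-v)/\|v'-v\|$. Then $\ip vg<\ip{v'}g<|\zeta(x)|$. For large $N$, the intermediate value theorem gives an angle $\varphi'\in(0,\varphi)$ at which the new $g$-coordinate equals $\ip{v'}g$.

Set $u:=10a$ and $x^0:=a+3e_0$. We add finitely many letters in each iteration, and $A_k$ consists of all letters added up to and including iteration $k$. We maintain
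\begin{equation}\label{eq:inv}
x^k=(1+\mu_k)a+r_ke_k,\quad r_k>0,\quad0\le\mu_k\le0.09,\quad\|x^k\|^2>9+2\mu_k^2.
\end{equation}
This rules out strong convergence, since $r_k^2>7$. It suffices to arrange that the $k$th truncation maps $x^k$ to a point $a+re_{k+1}$ with $r>\sqrt8$. Indeed, then $\mu_{k+1}=9\lambda_k$, and
\[
\|x^{k+1}\|^2>(1+9\lambda_k)^2+8(1-\lambda_k)^2\ge9+2\lambda_k>9+2\mu_{k+1}^2.
\]
In both constructions below, the $\Pi$-components between moves have norm less than $2$. We make the losses in (M1) and (M2) so small that the full norm stays above $3$.

\emph{The order $\omega+1+\omega^*$.} The middle letter $P$ is the projection onto $\{z:\ip z{a-f}\le0\}$. In iteration $k$, let $X_k$ be a move (M1) from $x^k$ to the $\Pi$-component $(1+\mu_k)a+(1-\mu_k)f$. The letter $P$ changes this component to $a+f$ and lowers the squared norm by $2\mu_k^2$, which \eqref{eq:inv} allows. Let $Y_k$ consist of a move (M1) to the component $a$, followed by (M2). In the order of application, the string is
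\[
X_0,X_1,X_2,\ldots,\ P,\ \ldots,Y_2,Y_1,Y_0.
\]
For $j<k$, the letters of $X_j$ fix $x^k$ and those of $Y_j$ fix $a+re_{k+1}$. Thus the $k$th truncation acts as required.

\emph{The order $\omega^2$.} Identify $\Pi$ with $\mathbb C$ so that $a=1$, and define
\[
a_1:=1,\qquad a_{l+1}:=\Bigl(1+\frac{\ii}{l+1}\Bigr)a_l.
\]
Then $a_{l+1}-a_l\perp a_l$ and $|a_l|^2\le\prod_{n\ge2}(1+n^{-2})\le2$. The arguments of the $a_l$ increase to infinity in steps smaller than $\pi/2$. Hence every $v\in\Pi$ satisfies $\ip v{a_l}\ge0$ for infinitely many $l$.

The string consists of rows $1,2,\ldots$, applied in this order, and new letters are always appended at the end of a row. At the start of iteration $k$ we maintain two conditions. First, all rows beyond some $n_k$ are empty, where $n_0=0$. Second, the letters in row $l$ fix all points $ca_l+re_j$ with $c,r>0$ and $j\ge k$.

Put $c:=1+\mu_k$. For $l=1,\dots,n_k$, the current point enters row $l$ with $\Pi$-component $ca_l$ and passes the old letters unchanged. Append to that row a move (M1) to the component $ca_{l+1}$. After these rows the component is $v:=ca_{n_k+1}$. Choose $n_{k+1}>n_k$ with $\ip{a-v}{a_{n_{k+1}}}\ge0$. Place in row $n_{k+1}$ a move (M1) to the component $a$, followed by (M2). The output has the required form, and the fixing properties in (M1) and (M2) preserve both conditions. Since $n_k\to\infty$, every row receives infinitely many letters, and the resulting order is $\omega^2$.
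\end{proof}

\subsection{The classification}

\begin{defn}
A nonempty countable linear order $L$ is \emph{reliable} in $H$ for Algorithm 1 or 2 if the following holds. For every nonempty closed convex $D\subseteq H$, every countable family of FNEs from $D$ to $D$ with $F\ne\emptyset$, and every initialization in which all strings have order $L$, the iterates converge strongly to $P_F(u)$.
\end{defn}

\begin{thm}\label{thm:class}
Let $\dim H\ge2$, and let $L$ be a nonempty countable linear order.

(i) If $\dim H<\infty$, then, for each of the two algorithms, $L$ is reliable if and only if it does not contain $\omega^*+\omega^*$. The same criterion holds in every dimension at least two for Algorithm 1 restricted to unconditionally convergent strings.

(ii) If $\dim H=\infty$, then $L$ is reliable for Algorithm 1 if and only if it contains neither $\omega^*+\omega^*$ nor $\omega^*+\omega$.

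(iii) If $\dim H=\infty$, then $L$ is reliable for Algorithm 2 if and only if it contains none of
\[
\omega^*+\omega^*,\qquad\omega^*+\omega,\qquad\omega+1+\omega^*,\qquad\omega^2.
\]
\end{thm}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:order} and Theorems \ref{thm:static} and \ref{thm:trunc}. For (iii), note that every position of $\alpha+\omega^*$ with $\alpha\le\omega$ has a finite past or a finite future.

For necessity we use a single string, of weight $1$. A counterexample on a suborder extends to $L$ by placing $\Id$ at all other positions and adding those positions gradually to the exhaustion. It is therefore enough to treat the four listed orders. The last two are covered by Proposition \ref{prop:trunc}.

For $\omega^*+\omega^*$, use Proposition \ref{prop:plane} in a plane of $H$, with $u=1$. For $\omega^*+\omega$, let $D$ be a separable infinite-dimensional closed subspace. Use Theorem \ref{thm:rep} in $D$ with $T=\Id$ and $p=0$, and let $u\in D$ be a unit vector. In both cases $P_F(u)=0$, while the string operator fixes $u$. With $x^0=u$, the iterates of Algorithm 1 are constantly equal to $u$.

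In both cases there is also an exhaustion with $\|T[t,A_k]u-u\|\le2^{-k-2}$. The iterates of Algorithm 2 with $x^0=u$ then satisfy
\[
\|x^{k+1}-u\|\le\|x^k-u\|+2^{-k-2}.
\]
They stay within $1/2$ of the unit vector $u$, and so do not converge to $0$.
\end{proof}

\section{Concluding comments}

The question of \cite{CN} about infinite strings has a positive answer for the orders $\omega$ and $\omega^*$. In particular, for a sequence of FNEs with $F\neq\emptyset$, the iterates
\[
x^{k+1}=\lambda_ku+(1-\lambda_k)T_{n_k}\cdots T_2T_1x^k
\]
converge strongly to $P_F(u)$ for every steering sequence and every nondecreasing sequence $n_k\to\infty$. For general countable orders, Theorem \ref{thm:class} gives the exact boundary.

The classification concerns orders. For an individual string in which indices repeat, the conditions of Section \ref{sec:conv} are sufficient, and we have not characterized all the patterns of repetition that guarantee convergence. Also, the proof of Theorem \ref{thm:rep} uses new dimensions at every stage. In finite dimensions, Theorem \ref{thm:static} rules out its conclusion for $T=\Id$ and $F=\{0\}$. We leave open the description of the operators that two-sided strings represent there.

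\end{document}
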